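# A NEARLY SHARP WIDTH THRESHOLD FOR GENERALIZATION AT ALL LOCAL MINIMA OF WEIGHT-DECAYED RELU RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent flow argument shows that weight decay $\lambda$ bounds the norm of every Karush–Kuhn–Tucker (KKT) point of a ReLU network, provided that every edge carries penalized weights. This excludes the identity shortcuts of residual networks. We show that shortcuts change the answer, and that the width $m$ of the residual stream decides it. We work with the hinge loss, $n$ inputs in the unit ball, unpenalized biases, no normalization, and no activation on the stream.

With $L$ blocks and $m>Ln+1$, every local minimum obeys the flow bound and generalizes at the rate $O_{\lambda,L}(\sqrt{\ln n/n})$. If the data are linearly separable with margin $\gamma$, then with high probability every local minimum, for every $\lambda>0$, has test error at most $\lambda/\gamma+O_{\gamma,L}(\sqrt{\ln n/n})$.

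In the other direction, let $L\ge7$, let the hidden width be at least $\max(m,9)$, and let $m\le n/(880\ln n)$. For any $\lambda$, however large, we construct a distribution with margin $1/2$ on which, with high probability, some local minimum has zero training loss and test error at least $0.44$. KKT points of this kind exist at every stream width.

## 1 INTRODUCTION

Weight decay is meant to keep a network from memorizing its training set. Norm-based bounds [2, 3, 4] confirm this at a global minimizer, whose norm is controlled by comparison with the zero network. Training is not known to find global minimizers, so one wants a guarantee for every point at which it might stop.

The recent paper [1] takes a step in this direction. Building on the balancedness of homogeneous networks [5, 6], it treats the squared weight norms at a KKT point as a nonnegative flow on the directed acyclic graph (DAG) of the network. The total squared norm is then at most $T/\lambda$, where $T$ is the largest number of weight matrices on a path. As noted in [1], this does not cover parameter-free identity shortcuts, the defining feature of ResNets [7]. The flow on a trainable edge is a sum of squares, but the flow on a shortcut has no evident sign. If it is negative, flow can circulate forward through a block and backward through its shortcut. Conservation laws inside a block are unaffected by the shortcut [8] and do not limit this circulation.

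Existing landscape results leave the question open. Under various conditions, local minima of unregularized ResNets are no worse than linear predictors [9, 10, 11], and a linear skip can remove spurious minima of shallow networks [12]. These are guarantees on the loss being minimized. The test-error estimates of [13] concern global minimizers of a path-norm penalty. The closest result is due to Liang, Sun and Srikant [14]. They bound the test error of every local minimum for networks with one hidden layer of width at least $n+1$, using a different, generic weight-decay coefficient for each neuron.

We determine, up to a logarithmic factor at fixed depth $L\geq 7$, the stream width needed for such a guarantee in a deep ResNet with ordinary weight decay. Table 1 places the results in context.

Table 1: Guarantees that cover all solutions of a given type. Our results use the model of Section 2. The last two rows are worst-case statements, for $L\ge7$ and the hidden widths specified in Theorem 6.

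| Result | Architecture | Solutions | Conclusion |
|---|---|---|---|
| [1] | DAG, all edges penalized | KKT points | norm bound |
| [9, 10, 11] | ResNet, no penalty | local minima | loss at most that of a linear predictor |
| [14] | one hidden layer, width $>n$ | local minima | test-error bound |
| Theorem 4 | ResNet, $m>Ln+1$ | local minima | norm and test-error bounds |
| Theorem 6(a) | ResNet, $m\le n/(880\ln n)$ | local minima | both fail, for every $\lambda$ |
| Theorem 6(b) | ResNet, any $m$ | KKT points | both fail, for every $\lambda$ |

The positive result comes from a second-order argument. If one direction of the stream is unused, the early layers can copy a signal into it and read both copies. This leaves the function unchanged, and it lowers the norm whenever the flow on a shortcut is negative. The use of an idle component to certify optimality goes back to [15, 16], and the duplication of units to [17]. Our deformation duplicates only an initial part of a stream, in the spirit of the unitary dilation of a contraction [18].

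The negative result builds a circulation that sustains itself. Four blocks each multiply the slope of a signal by a large factor $t$, at a cost of order $t$. A few training points pin these factors with a force of order $t^2$, because two other blocks always amplify the effect of a change. Weight decay cannot shrink the blocks, and their gain makes memorization almost free. Further training points, a constant number per channel, occupy the remaining directions of the stream.

## 2 PRELIMINARIES

Let $\sigma(z)=\max(z,0)$. An architecture is a DAG $G$ with $|G|$ nodes. It has an input node holding $x\in\mathbb R^d$ and a scalar output node, and every node lies on an input–output path. Each edge $(p,q)$ carries either a trainable matrix $W_{pq}$ or the identity. Node $q$ forms the sum $\sum_pW_{pq}h_p$ over its incoming edges. A *ReLU node* adds a bias and applies $\sigma$. The output node adds a bias and returns $f_\theta(x)$. A *stream node* returns the sum itself.

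The stream nodes are exactly the endpoints of identity edges. A *stream* is a connected component of the graph of identity edges, and all its nodes have the same width. We assume that no trainable edge has both ends in one stream. The main example is the ResNet
$$h_0=Ax,\qquad h_l=h_{l-1}+V_l\,\sigma(U_lh_{l-1}+b_l)\quad(1\le l\le L),\qquad f_\theta(x)=v^\top h_L+b,\tag{1}$$
with stream width $m=\dim h_l$ and hidden width $k=\dim b_l$.

The sample consists of $n$ i.i.d. pairs $(x_i,y_i)$ from a distribution with $\|x\|\le1$ and $y=\pm1$. The objective is
$$J(\theta)=\hat{\mathcal L}(f_\theta)+\lambda N(\theta),\qquad \hat{\mathcal L}(f)=\frac1n\sum_i\sigma(1-y_if(x_i)),\qquad N(\theta)=\frac12\sum_{\text{trainable}}\|W_{pq}\|_F^2 .$$
Local minima need not be strict. The test error is $\operatorname{err}(f)=\Pr(yf(x)\le0)$.

Let $|\pi|$ be the number of trainable edges on an input–output path $\pi$, and put
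$$T=\max_\pi|\pi|,\qquad Z_G(K)=\sum_\pi K^{|\pi|/2}.$$
For the ResNet (1), $T=2L+2$ and $Z_G(K)=K(1+K)^L$. The following adaptation of the peeling argument of [3, 4] converts norm control into generalization.

**Theorem 1.** *Fix $K>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every network on $G$ whose trainable matrices all satisfy $\|W_{pq}\|_F^2\le K$ has $\operatorname{err}(f_\theta)\le\hat{\mathcal L}(f_\theta)+\mathcal B(K)$, where*
$$\mathcal B(K)=C\,(1+Z_G(K))\sqrt{\frac{|G|\ln(2n)}{n}}+\sqrt{\frac{\ln(1/\delta)}{2n}}$$
*and $C$ is an absolute constant.*

(Proof in Appendix A.)

## 3 MAIN RESULTS

A trainable edge *writes* to a stream if it ends there, and *reads* from it if it starts there. A unit vector $e$ is an *unused direction* of the stream if $e^\top W=0$ for every writing matrix and $We=0$ for every reading matrix.

Call $G$ *wide* if the width of each stream exceeds $\sum\min(n,\dim h_q)$, where the sum is over the edges $(p,q)$ reading from it. The ResNet (1) is wide whenever $m>Ln+1$. An architecture without identity edges is always wide.

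**Lemma 1.** *If $G$ is wide, then at every local minimum of $J$ each stream has an unused direction.*

(Proof in Appendix B.)

A *prefix* is a set $P$ of nodes that contains the input, omits the output, and contains the parents of all its members. For a given stream, let $\mathsf W_P=\sum WW^\top$, summed over the edges writing to its nodes in $P$. Let $\mathsf R_P=\sum W^\top W$, summed over the edges reading from those nodes.

**Theorem 2.** *If a stream has an unused direction at a local minimum of $J$, then $\mathsf W_P\succeq\mathsf R_P$ for every prefix $P$. For the ResNet (1), this gives*
$$AA^\top+\sum_{j<l}V_jV_j^\top\ \succeq\ \sum_{j\le l}U_j^\top U_j\qquad(1\le l\le L).\tag{2}$$

(Proof in Appendix B.)

The trace of the difference in (2), multiplied by $\lambda$, is the flow that conservation assigns to the $l$-th shortcut. Theorem 2 therefore says that this flow is nonnegative, even as a matrix. Its proof preserves the network function exactly, so it uses no property of the loss or of the activation.

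Let $\varphi$ be the total squared norm of the edges entering the output. For (1), $\varphi=\|v\|^2$. Say that $G$ has a *through stream* if some input–output path consists of a trainable edge, then identity edges, then a trainable edge. The ResNet (1) has one.

**Theorem 3.** *Let $\theta$ be a local minimum of $J$ at which each stream has an unused direction. Then every trainable matrix satisfies*
$$\|W_{pq}\|_F^2\le\varphi\le1/\lambda,$$
*and the total squared norm is at most $T\varphi$. If $G$ has a through stream, then every affine function $\ell(x)=w^\top x+c$ satisfies*
$$\hat{\mathcal L}(f_\theta)+\lambda\varphi\le\hat{\mathcal L}(\ell)+\lambda\|w\|.\tag{3}$$

(Proof in Appendix C.)

### 3.1 WIDE STREAMS

The distribution has *margin* $\gamma$ if $y(w^\top x+c)\ge\gamma$ almost surely, for some unit vector $w$ and some scalar $c$.

**Theorem 4.** *Let $G$ be wide; for example, let it be the ResNet (1) with $m>Ln+1$ and any hidden width.*

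*(a) Fix $\lambda>0$. With probability at least $1-\delta$, every local minimum of $J$ satisfies*
$$\operatorname{err}(f_\theta)\le\hat{\mathcal L}(f_\theta)+\mathcal B(1/\lambda).$$

*(b) Suppose that $G$ has a through stream and the distribution has margin $\gamma$. With probability at least $1-\delta$, for all $\lambda>0$ simultaneously, every local minimum of $J$ satisfies*
$$\operatorname{err}(f_\theta)\le\lambda/\gamma+\mathcal B(1/\gamma).$$

*Proof.* By Lemma 1, Theorem 3 applies to every local minimum. Part (a) then follows from Theorem 1. For (b), choose $\ell$ with $\|w\|=1/\gamma$ and $\hat{\mathcal L}(\ell)=0$. Inequality (3) gives both $\hat{\mathcal L}(f_\theta)\le\lambda/\gamma$ and $\varphi\le1/\gamma$. Apply Theorem 1 with $K=1/\gamma$. □

Part (b) bounds the test error with no assumption that the minimum fits the sample. It also stays finite as $\lambda\to0$, where the norm bound of [1] diverges.

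### 3.2 NARROWER STREAMS AND KKT POINTS

In the next construction the input space has a block of *noise coordinates*, of arbitrary number. For each noise coordinate and each label there is one *noise point*, which vanishes in all the other noise coordinates. There are also finitely many labeled *anchors*. All these points lie in the unit ball, and one fixed coordinate equals $y/2$ on each of them. They therefore have margin $1/2$.

**Theorem 5.** *Consider (1) with $L\ge7$ and $k\ge\max(m,9)$. Let $n\ge44m$, and let $\lambda_{\max},M>0$ be arbitrary. The noise points and at most $44m$ anchors can be chosen so that the following holds.*

*Take any training set of size $n$ consisting of all the anchors, possibly repeated, and of arbitrarily labeled noise points with distinct noise coordinates. Then there is a parameter $\theta^*$ such that:*

1. *$\theta^*$ is a local minimum of $J$ for every $\lambda\in(0,\lambda_{\max}]$;*
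2. *$N(\theta^*)\ge M$;*
3. *on every training point, $yf_{\theta^*}(x)=1$ and no ReLU has pre-activation zero;*
4. *$f_{\theta^*}=1/2$ on every noise point whose noise coordinate is absent from the training set.*

(Proof in Appendix D.)

Thus the norm bound holds at all local minima when $m>Ln+1$, and can fail by any amount when $m\le n/44$.

At a parameter with no zero pre-activation, the outputs $f_\theta(x_i)$ are smooth in $\theta$. If all margins equal one, the KKT conditions there read
$$\lambda\nabla N=\sum_i\beta_iy_i\nabla_\theta f_\theta(x_i),\qquad0\le\beta_i\le1/n.\tag{4}$$

**Theorem 6.** *Consider (1) with $L\ge7$, and let $n\ge2$ and $\lambda>0$.*

*(a) Suppose that $k\ge\max(m,9)$ and $n\ge880\,m\ln n$. There is a distribution with margin $1/2$, depending on $m,n,\lambda$, for which, with probability at least $1-1/n$, some local minimum of $J$ has zero hinge loss and test error at least $0.44$.*

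*(b) If $k\ge9$ and $n\ge880\ln n$, the same holds for every $m\ge1$ with "KKT point" in place of "local minimum".*

*Proof.* (a) Use Theorem 5 with $n^3$ noise coordinates. Draw a uniform anchor with probability $1/10$, and a uniform noise point otherwise. The probability that the sample misses an anchor is at most $44m\,e^{-n/(440m)}\le1/(2n)$. The probability that it repeats a noise coordinate is also at most $1/(2n)$. Outside these events Theorem 5 applies. The resulting network misclassifies every negative noise point with an unseen coordinate. These points have mass at least $0.45(1-n^{-2})\ge0.44$.

(b) Apply (a) with stream width one. Near $\theta^*$, the objective is a finite convex function of a smooth map, so this local minimum satisfies (4). Now add $m-1$ channels with zero weights. They carry no signal and are not read, so the derivatives of $N$ and of $f_\theta(x_i)$ in all new weights vanish. Hence (4) still holds. □

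On these same distributions, every local minimum of a wide ResNet has test error at most $2\lambda+\mathcal B(2)$ with probability at least $1-\delta$. The failure is also specific to identity edges: without them, Theorem 4(a) holds at all widths, with the same unpenalized biases.

## 4 CONCLUDING REMARKS

With identity shortcuts, stationarity alone gives no control of the norm or of the generalization gap, however strong the weight decay. Local minimality restores control once the stream has an unused direction. For fixed $L\ge7$ and $k\ge\max(m,9)$, the stream width required in the worst case is of order $n$ for the norm bound. For generalization it lies between orders $n/\ln n$ and $n$.

Like other bounds built from products of norms, ours grow exponentially with depth, and we do not claim that they are numerically small for large networks. The lower bound uses specially built distributions. Its minima may contain inactive neurons and need not be isolated, and we do not show that training from a random initialization reaches them. Removing the logarithmic gap, lowering the number of blocks, and treating normalization layers remain open.

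# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

Let $\sigma_b(u)=\sigma(u+b)-\sigma(b)$. This function vanishes at $u=0$ and is 1-Lipschitz in each of $u$ and $b$. On $[-1,1]$ it is the identity if $b\ge1$ and zero if $b\le-1$.

Let $H_0=\{x\mapsto w^\top x:\|w\|\le1\}$, and let $H_{j+1}$ be the convex hull of $\{\pm\sigma_b\circ h:h\in H_j,\ |b|\le1\}$. These classes are increasing, symmetric, and bounded by one on the unit ball.

Number the nodes topologically, starting from $0$. Define $Z_q$ like $Z_G(K)$, using the paths from the input to $q$. We claim that each non-input node $q$ has a nonnegative vector $\pi_q$ with
$$\|\pi_q\|\le Z_q,\qquad h_{q,j}-h_{q,j}(0)\in\pi_{q,j}H_q\quad\text{for all }j.$$
Take $\pi_q=\sum_p|W_{pq}|\pi_p$, with entrywise absolute values, where an edge from the input contributes its vector of row norms. A trainable edge multiplies the norm by at most $\sqrt K$, and an identity edge preserves it. The centered pre-activations lie in $\pi_{q,j}H_{q-1}$. The identity $\sigma(ah+b)-\sigma(b)=a\,\sigma_{b/a}(h)$ for $a>0$ completes the induction. In particular, $f_\theta-f_\theta(0)\in Z_G(K)H_{|G|}$.

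Let $X_j=\sup_{h\in H_j}\sum_i\epsilon_ih(x_i)$, with independent uniform signs $\epsilon_i$. The contraction inequality [19, (4.20)] states that composing a class with a fixed 1-Lipschitz function vanishing at zero cannot increase the expectation of a convex increasing function of this supremum. Rounding $b$ to a multiple of $1/n$ changes each sum by at most one. Hence, for $\tau>0$,
$$\mathbb Ee^{\tau X_{j+1}}\le(4n+2)\,e^\tau\,\mathbb Ee^{\tau X_j}.$$
Since $X_0=\|\sum_i\epsilon_ix_i\|$, bounded differences give $\mathbb Ee^{\tau X_0}\le e^{\tau\sqrt n+\tau^2n/2}$. Jensen's inequality and optimization in $\tau$ yield
$$\mathbb EX_{|G|}\le|G|+\sqrt n+\sqrt{2n|G|\ln(4n+2)}.$$

Clipping the constant $f_\theta(0)$ to absolute value at most $Z_G(K)+1$ changes neither the test error nor the ramp loss $\min\{1,\sigma(1-yf)\}$. We may assume $|G|\le n$, since the theorem is otherwise trivial. The clipped class then has Rademacher complexity
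$$\mathfrak R=O\Big((1+Z_G(K))\sqrt{|G|\ln(2n)/n}\Big).$$
By [20, Theorem 5.8], with probability at least $1-\delta$, the test error of every member is at most its empirical ramp loss plus $2\mathfrak R+\sqrt{\ln(1/\delta)/(2n)}$. The ramp loss is at most the hinge loss. □

## B PROOFS OF LEMMA 1 AND THEOREM 2

**Lemma 1.** At a local minimum, the rows of a reading matrix $W_{pq}$ lie in the span of $h_p(x_1),\dots,h_p(x_n)$. Otherwise, shrinking their orthogonal component would lower $N$ without changing the training outputs. Thus $\operatorname{rank}W_{pq}\le\min(n,\dim h_q)$.

Since $G$ is wide, all reading matrices of a stream annihilate some unit vector $e$. Shrinking the component $ee^\top W$ of a writing matrix then leaves the function unchanged, so this component is zero. □

**Theorem 2.** Let $e$ be unused. Every activation $h$ in the stream satisfies $e^\top h=0$. Fix a unit vector $u\perp e$ and a small $\tau\ne0$. Modify the matrices writing to, and reading from, the nodes of this stream that lie in $P$:
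$$\text{writing: }W'=W+\tau\,eu^\top W,\qquad\text{reading: }W'=W-\frac{\tau^2}{1+\tau^2}Wuu^\top+\frac{\tau}{1+\tau^2}Wue^\top .$$
A modified reading matrix satisfies $W'(h+\tau(u^\top h)e)=Wh$ whenever $h\perp e$. Induction in topological order now shows three things:

- nodes of the stream in $P$ hold $h+\tau(u^\top h)e$ in place of $h$;
- its other nodes change by multiples of $e$, which their reading matrices annihilate;
- all remaining nodes are unchanged.

So $f_\theta$ is unchanged. By orthogonality, $2N$ changes by
$$\tau^2\Big(u^\top\mathsf W_Pu-\frac{u^\top\mathsf R_Pu}{1+\tau^2}\Big).$$
This is nonnegative for small $\tau$, so $u^\top(\mathsf W_P-\mathsf R_P)u\ge0$. Both matrices annihilate $e$, and the theorem follows. □

## C PROOF OF THEOREM 3

Let $\mathrm{in}(p)$ and $\mathrm{out}(p)$ be the total squared norms of the trainable edges entering and leaving $p$. At a ReLU node, multiply the incoming weights and the bias by $c>0$, and divide the outgoing weights by $c$. This preserves the function, so differentiating at $c=1$ gives $\mathrm{in}(p)=\mathrm{out}(p)$. Rescaling a whole stream gives the same equality for the sums over that stream.

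The trainable edges leaving a prefix $P$ have total squared norm
$$\sum_{p\in P}\big(\mathrm{out}(p)-\mathrm{in}(p)\big)=\mathrm{out}(\text{input})-\sum_{\text{streams}}\operatorname{tr}(\mathsf W_P-\mathsf R_P).$$
If $P$ omits only the output, the traces vanish, and so $\mathrm{out}(\text{input})=\varphi$. For any other prefix, Theorem 2 bounds the expression by $\varphi$.

Define the level of a node as the largest number of trainable edges on a path from the input to it. For $1\le j\le T$, the nodes of level less than $j$ form a prefix. Every trainable edge leaves at least one of these prefixes. Hence each matrix has squared norm at most $\varphi$, and the total is at most $T\varphi$.

Next multiply the output weights and the output bias by $1-\tau$, with $\tau>0$ small. By convexity, $J$ changes by at most
$$\tau\big(1-\hat{\mathcal L}(f_\theta)-\lambda\varphi\big)+O(\tau^2).$$
Local minimality gives $\lambda\varphi\le1$.

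For (3), let the through stream be entered at $p$ and left at $p'$. Let $D\ge1$ be the number of directed identity paths from $p$ to $p'$, and let $e$ be unused. After the rescaling above, make three additions, omitting the first two if $w=0$:

- add $\sqrt{\tau/\|w\|}\,ew^\top$ to the edge from the input to $p$;
- add $D^{-1}\sqrt{\tau\|w\|}\,e^\top$ to the edge from $p'$ to the output;
- add $\tau c$ to the output bias.

The network now computes $(1-\tau)f_\theta+\tau\ell$. The added weights are orthogonal to the existing ones and increase $N$ by at most $\tau\|w\|$. So $J$ changes by at most
$$\tau\big(\hat{\mathcal L}(\ell)+\lambda\|w\|-\hat{\mathcal L}(f_\theta)-\lambda\varphi\big)+O(\tau^2),$$
and (3) follows. □

## D PROOF OF THEOREM 5

Put $s=\min\{1,1/(4n\lambda_{\max})\}$ and $\kappa=s/40$. The parameter $t$ will be large in terms of $m,n,s$ and $M$.

### D.1 A scalar network

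The one-neuron blocks
$$h\mapsto h+(t-1)\sigma(h-b),\qquad h\mapsto h-(t-1)\sigma(b-h)$$
are increasing. They have slope $t$ to the right and to the left of the kink, respectively, and slope one elsewhere. Let $\psi(z)$ be a composition of two blocks of each kind. Place the kinks of the first kind at negative $z$ and those of the second kind at positive $z$. From left to right, $\psi$ then has slopes $t^2,t^3,t^4,t^3,t^2$.

Call $6|\psi(z)-\psi(0)|/t^2$ the *height* of $z$. Put the negative kinks at heights 1 and 3, and the positive kinks at heights 2 and 4. The slopes determine these locations, and the biases can be chosen successively to realize them. For $t\ge3$, all points of height at most 5 satisfy $|z|<1/2$.

Append the block $h\mapsto h+2\sigma(\psi(0)-h)$. The result is
$$\Psi(z)=\psi(0)+|\psi(z)-\psi(0)|.$$
It has six affine pieces, and adjacent pieces differ in the state of exactly one of the five neurons. Each height interval $(0,1),\dots,(4,5)$ is covered by one left piece and one right piece. Call these two pieces *linked*. Because the kink heights alternate between the sides, the five links connect all six pieces.

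For $0\le i\le9$, let $\tau_i=\psi(0)+(2i+1)t^2/24$, which corresponds to height $(2i+1)/4$. Put $\kappa_0=1$ and $\kappa_i=(-1)^i\kappa$ for $i\ge1$. The lines $\kappa_{i-1}(h-\tau_{i-1})$ and $\kappa_i(h-\tau_i)$ cross at a point $b_i\in(\tau_{i-1},\tau_i)$. Define
$$\Lambda(h)=h-\tau_0+\sum_{i=1}^9(\kappa_i-\kappa_{i-1})\sigma(h-b_i),\qquad F=s\,\Lambda\circ\Psi .$$
Near $\tau_i$ we have $\Lambda(h)=\kappa_i(h-\tau_i)$. The function $F$ is a scalar ResNet with six blocks. We call its fourteen neurons the *core*.

The two solutions of $\Psi(z)=\tau_i$ are the *sites of level $i$*. The twenty sites are zeros of $F$. Put $\Gamma=st^4$. Then:

- at the two sites of any level, $F'$ has opposite signs;
- $|F'|\le\Gamma$ at every site;
- $F'=\Gamma$ and $F'=-\Gamma$ at the right and left sites of level 0, denoted $z_R$ and $z_L$.

For fixed $s$, the value $\tau_i$ is at distance of order $t^2$ from the values of $\Psi$ at all kinks. For large $t$, each site $z$ therefore has points $z^\pm=z\pm1/F'(z)$ with the same strict activation pattern as $z$, and $F(z^\pm)=\pm1$.

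### D.2 The data and the parameter $\theta^*$

An input has coordinates $z,\omega,\zeta_2,\dots,\zeta_m$, followed by the noise coordinates. We always set $\omega=y/2$, and unspecified coordinates are zero. There are three types of anchors.

- **Type A.** For every site, the points $z^\pm$ with labels $\pm1$.
- **Type B.** For each $j=2,\dots,m$, a copy of every type A point with $\zeta_j=-1/2$.
- **Type C.** For each $j=2,\dots,m$ and each $z\in\{z_R,z_L\}$, two points with first coordinate $z-2/\Gamma$. One has $\zeta_j=1/4$ and label $F(z-1/\Gamma)$. The other has $\zeta_j=1/2$ and label $F(z+1/\Gamma)$.

This gives $44m-4$ anchors. A noise point has first coordinate $z_R+1/(2\Gamma)$, and its own noise coordinate equals $1/2$. For large $t$, all points lie in the unit ball.

Denote the columns of $A$ for $\omega$, $z$ and $\zeta_j$ by $a_0$, $a_1$ and $a_j$. Let $c_i$ be the column for the $i$-th noise point in the training set, and let $y_i$ be its label. Given $a>0$, put $\varepsilon=a/\Gamma$ and $r=(8\varepsilon)^{1/3}$. Define a network as follows.

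- Set $a_0=0$, $a_1=ae_1$, $a_j=re_j$ for $j\ge2$, and $c_i=2\varepsilon(y_i-\frac12)e_1$. All other columns vanish.
- For each $j\ge2$, block 1 has a neuron with input weights $u_j=re_j$, bias $-r^2/8$, and output weights $w_j=re_1$.
- Blocks 2 to 7 run the core in channel 1, with the signal scaled by $a$. Each core neuron has input and output weights of equal magnitude.
- Set $v=(s/a)e_1$, and let the output bias be $-s\tau_0$.
- All other neurons have zero weights and bias $-1$.

Neuron $j$ of block 1 shifts the argument of $F$ by $8\sigma(\zeta_j-1/8)/\Gamma$. The column $c_i$ shifts it by $(y_i-\frac12)/\Gamma$ on its noise point. Every training point thus enters the core as one of the points $z^\pm$, with the correct label. Properties 3 and 4 follow.

For this network,
$$N=Q(a)+4(t-1)+2+(1+17\kappa),\tag{5}$$
where
$$Q(a)=\frac{a^2}2+\frac{s^2}{2a^2}+\chi(a),\qquad\chi(a)=2\Big(\frac a\Gamma\Big)^2\sum_i\Big(y_i-\frac12\Big)^2+6(m-1)\Big(\frac a\Gamma\Big)^{2/3}.$$
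Let $a^*$ minimize $Q$ on $(0,\infty)$, and let $\theta^*$ be the corresponding network. Since $\chi\ge0$ and $\chi(\sqrt s)\to0$, we have $a^*\to\sqrt s$ as $t\to\infty$, uniformly over the admissible training sets. For large $t$, property 2 holds, and $s/2<s^2/a^2<2s$ for all $a$ near $a^*$.

### D.3 The norm cannot decrease while the margins are kept

We prove that
$$N(\theta)\ge N(\theta^*)\quad\text{for all }\theta\text{ near }\theta^*\text{ whose training margins are all at least }1.\tag{6}$$
Constants in $O(\cdot)$ depend only on $m,n,s$. Constants in $O_t(\cdot)$, and the size of the neighborhood, may also depend on $t$. The symbol $o(1)$ refers to $\theta\to\theta^*$ with $t$ fixed.

Near $\theta^*$, all activation patterns on the training set are constant. For a site $z$, let $\rho_z\ge1$ be the mean margin of its type A pair, and put $\eta=\max_z\rho_z-1$. A type B pair has the same pattern and the same difference of inputs as its type A pair, so it has the same mean margin. Therefore
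$$1\le yf_\theta(x)\le1+2\eta\qquad\text{on anchors of types A and B}.\tag{7}$$
We write $o(\eta)$ for $\eta\cdot o(1)$. By shrinking the neighborhood, such terms, including $\eta^2$, can be absorbed into $O(\eta/t^2)$.

**Step 1: the core remains one-dimensional.** Let $\mathbf u_q,\mathbf w_q\in\mathbb R^m$ be the input and output weights of core neuron $q$. Let $\delta_q(z)$ be the derivative of the output in its bias, under the pattern of site $z$. Under that pattern the output is an affine function of $h_1$, with gradient
$$g_z=v+\sum_q\delta_q(z)\,\mathbf u_q .$$
Comparing types A and B in (7) gives
$$|g_z^\top a_j|\le4\eta\qquad\text{for all sites }z\text{ and all }j\ge2.\tag{8}$$

We claim that at $\theta^*$ the functions $1$ and $\delta_q$ on the twenty sites are linearly independent. A dependence would give a small nonzero change of the core and output biases that preserves all twenty affine pieces of $F$ at the sites. Such a change adds a constant to each piece of $\Psi$. The two sites of a level use the same nonconstant piece of $\Lambda$, so linked pieces receive the same constant. Hence $\Psi$ changes by a single constant, and its kinks do not move. Proceeding block by block, its five biases are unchanged. Then the ten lines defining the output as a function of $\Psi$ are unchanged, so the remaining biases are unchanged too. This proves the claim.

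Independence persists near $\theta^*$. So (8) implies that $v^\top a_j$ and $\mathbf u_q^\top a_j$ are $O_t(\eta)$ for $j\ge2$.

Let $\nu$ be the unit vector near $e_1$ orthogonal to $a_2,\dots,a_m$, and let a bar denote the component along $\nu$. The parts of $v$ and $\mathbf u_q$ orthogonal to $\nu$ are $O_t(\eta)$. The parts of $a_0,a_1$ and $\mathbf w_q$ orthogonal to $\nu$ are $o(1)$. Each inner product between a vector of the first group and one of the second thus equals the product of their bars, up to $o(\eta)$.

On type A anchors, the output and the $\delta_q$ are polynomials in these inner products and the biases. Consider the scalar network with the barred weights and the same biases. Its outputs on these anchors differ from those of $\theta$ by $o(\eta)$. If $\tilde g_z$ denotes its derivative in the stream entering the core, then
$$g_z^\top a_0=\tilde g_z\bar a_0+o(\eta),\qquad g_z^\top a_1=\tilde g_z\bar a_1+o(\eta),\qquad\|g_z\|=|\tilde g_z|+o(\eta).\tag{9}$$
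The last equality holds because $\tilde g_z$ stays away from zero and the part of $g_z$ orthogonal to $\nu$ is $O_t(\eta)$.

**Step 2: the large weights are pinned.** Consider the scalar network at $\omega=0$, with the pattern of site $z$. It is affine in the first coordinate. Its value at $z$ is the average of its values on the type A pair, which is $O(\eta)$. Its slope is $F'(z)(1+o(1))$. Its zero $\tilde z$ therefore satisfies
$$|\Psi'(z)|\,|\tilde z-z|=O(\eta).\tag{10}$$

For a piece $I$ of $\Psi$, write the slope of the scalar stream after block 6 as $\bar a_1R_I\Psi'|_I$. Thus $R_I=1$ at $\theta^*$. Two linked pieces $I,I'$ contain the sites of two consecutive levels. At each level, the left and right zeros $\tilde z$ produce the same stream value, since they use the same affine piece of the last core block. Subtract these equalities for the two levels and use (10):
$$R_I\big(t^2/12+O(\eta)\big)=R_{I'}\big(t^2/12+O(\eta)\big).$$
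The links connect all pieces, so every ratio $R_I/R_{I'}$ is $1+O(\eta/t^2)$.

The slopes of adjacent pieces differ by the factor $1+\bar{\mathbf u}_q\bar{\mathbf w}_q$ of one neuron. Each of these five factors therefore equals its value at $\theta^*$, which is $t$ or $-1$, times $1+O(\eta/t^2)$. Consequently,
$$R_I=1+O(\eta/t^2),\qquad\sum_{q\text{ in blocks 2–6}}|\bar{\mathbf u}_q\bar{\mathbf w}_q|\ge4(t-1)+2-O(\eta/t).\tag{11}$$

**Step 3: excess margin requires a larger slope.** Let $\tilde\kappa_i$ be the slope of block 7 of the scalar network at level $i$, so that $\tilde\kappa_0=1$. Put
$$\alpha_i=\frac{\bar a_1\bar v\,\tilde\kappa_i}{s\kappa_i},\qquad X=\frac{\bar a_0}{2\bar a_1}.$$
For a site of level $i$, (11) gives $\tilde g_z\bar a_1=\alpha_iF'(z)(1+O(\eta/t^2))$. Its type A anchors differ by $2/F'(z)$ in the first coordinate and by $1$ in $\omega$. Hence
$$\rho_z=\alpha_i\big(1+F'(z)X\big)+O(\eta/t^2).\tag{12}$$
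The two values of $F'$ at a level have opposite signs, so
$$-O(\eta/t^2)\le\alpha_i-1\le\eta+O(\eta/t^2).\tag{13}$$
At level 0, (12) gives $\alpha_0(1-\Gamma|X|)\ge1-O(\eta/t^2)$. Therefore
$$\Gamma|X|\le\alpha_0-1+O(\eta/t^2).\tag{14}$$
Now apply (12) at a site with $\rho_z=1+\eta$. Using $|F'(z)|\le\Gamma$, $\alpha_i\le2$ and (14), we obtain
$$\max_i(\alpha_i-1)\ge\eta/3-O(\eta/t^2).\tag{15}$$

**Step 4: the small weights.** By (9), (13) and (14), both sites of level 0 satisfy
$$\|g_z\|=\frac{\Gamma}{\bar a_1}(1+O(\eta)),\qquad g_z^\top a_0=O(\eta),\qquad g_z^\top a_1=F'(z)(1+O(\eta)).$$
The output on the $i$-th noise point is thus $\frac12+\frac12g_{z_R}^\top c_i+O(\eta)$. Its margin constraint gives
$$\|c_i\|\ge(1-O(\eta))\,2\,|y_i-\tfrac12|\,\bar a_1/\Gamma .$$

The two type C pairs for an index $j$ have differences $a_j/4\pm a_0$ in $h_0$, with one sign for each site. The outputs in each pair differ by at least 2, so
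$$\big|g_z^\top(a_j/4\pm a_0)+(g_z^\top w_j)\,u_j^\top(a_j/4\pm a_0)\big|\ge2 .$$
The first term is $O(\eta)$, by (8) and the bound on $g_z^\top a_0$. Both numbers $u_j^\top(a_j/4\pm a_0)$ are positive near $\theta^*$. For both signs, therefore,
$$\|w_j\|\,u_j^\top(a_j/4\pm a_0)\ge(2-O(\eta))\,\bar a_1/\Gamma.$$
Averaging the two inequalities gives $\|w_j\|\|u_j\|\|a_j\|\ge(8-O(\eta))\bar a_1/\Gamma$.

By the AM–GM inequality, the vectors $c_i$ and $a_j,u_j,w_j$ for $j\ge2$ together contribute at least $(1-O(\eta))\chi(\bar a_1)$ to $N$. Since $\chi(\bar a_1)=O(t^{-8/3})$, this is at least
$$\chi(\bar a_1)-O(\eta/t).\tag{16}$$

**Step 5: adding the costs.** A core neuron contributes at least $|\bar{\mathbf u}_q\bar{\mathbf w}_q|$ to $N$. The slopes $\tilde\kappa_i$ alternate in sign. With $d_1=\dots=d_8=2$ and $d_9=1$, block 7 therefore contributes at least
$$\sum_{i=1}^9|\tilde\kappa_i-\tilde\kappa_{i-1}|=1+\kappa\sum_{i=1}^9d_i\frac{\alpha_i}{\alpha_0}=1+17\kappa+\kappa\sum_{i=1}^9d_i(\alpha_i-\alpha_0)+O(\eta^2).\tag{17}$$
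Also $\bar v=s\alpha_0/\bar a_1$ and $\alpha_0^2-1\ge2(\alpha_0-1)$. The choice of $a^*$ gives
$$\frac{\bar a_1^2+\bar v^2}2+\chi(\bar a_1)\ge Q(a^*)+\frac{s^2}{\bar a_1^2}(\alpha_0-1).\tag{18}$$
Combine (11), (16), (17) and (18), and subtract (5):
$$N(\theta)-N(\theta^*)\ge\Big(\frac{s^2}{\bar a_1^2}-17\kappa\Big)(\alpha_0-1)+\kappa\sum_{i=1}^9d_i(\alpha_i-1)-O(\eta/t).$$
All ten coefficients lie in $[\kappa,2s]$. By (13) and (15), the right-hand side is at least $\kappa\eta/3-O(\eta/t)$. This is nonnegative for large $t$, which proves (6).

### D.4 Local minimality of the objective

Let $\theta$ be near $\theta^*$, and let $\mu$ be its smallest training margin. If $\mu\ge1$, then (6) gives $J(\theta)\ge J(\theta^*)$.

If $\mu<1$, divide $v$ and the output bias by $\mu$. The resulting parameter is still near $\theta^*$, and (6) applies to it. Since $\|v\|^2\le2s$ and $\mu$ is near one,
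$$N(\theta^*)\le N(\theta)+\tfrac12(\mu^{-2}-1)\|v\|^2\le N(\theta)+4s(1-\mu).$$
The hinge loss of $\theta$ is at least $(1-\mu)/n$. For every $\lambda\le\lambda_{\max}$, therefore,
$$J(\theta)-J(\theta^*)\ge(1-\mu)\Big(\frac1n-4\lambda s\Big)\ge0 .$$
This is property 1. □
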